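# A short proof of finite termination for a bounding algorithm for bilevel programs with a nonconvex inner program

Claude

*Autonomous unpublished manuscript*

**Abstract** The bounding algorithm of Mitsos, Lemonidis and Barton for nonconvex bilevel programs is shown to terminate finitely by passing to a single convergent subsequence. The tolerances and the assumptions on the program are the original ones: compact host sets, continuous functions, and nearly optimal Slater points of the inner program. No auxiliary lemma and no continuity of optimal value functions is needed. As in the original proof, the interval bounds are taken to be convergent and the subproblem that generates the Slater points is taken to be solved accurately. The accuracy requirement is stated explicitly and weakened, and an example shows that it cannot be dropped. The same argument gives termination of the branching version of the algorithm.

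**Keywords** Bilevel program · Nonconvex · Global optimization · Finite termination · Adaptive discretization

## 1 Introduction

In a bilevel program some of the variables of an outer program are required to solve an inner program. This article concerns the optimistic formulation

$$
\begin{aligned}
f^*=\inf_{x\in X,\;y\in Y}\ & f(x,y)\\
\text{s.t. }\ & g(x,y)\le 0,\\
& y\in\arg\min_{z\in Y}\{h(x,z): p(x,z)\le 0,\ q(z)\le 0\},
\end{aligned}
\tag{1}
$$

where $g$, $p$ and $q$ are vector-valued and none of the functions need be convex.

Mitsos, Lemonidis and Barton [7] proposed a bounding algorithm for (1), modeled on the method of Blankenship and Falk [2] for semi-infinite programs. It was extended to mixed-integer programs by Mitsos [6] and to coupling equality constraints by Djelassi et al. [3]. The main result of [7] is that the algorithm terminates finitely. The difficulty is that each constraint added to the lower bounding problem acts only on a box around the current iterate, and these boxes might shrink too quickly to contain later iterates.

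In [7] this difficulty is met by estimates over an entire level set. The theorem is preceded by four lemmas, which treat continuity of the inner optimal value (using a theorem of Bank et al. [1]), existence of a minimum, a uniform size of the boxes, and the spacing of sequences in a compact set. The proof given here needs none of them. It works at one accumulation point of the iterates, where a single Slater point keeps the boxes from shrinking and a single chain of inequalities gives a contradiction.

Subsequence arguments for discretization methods go back to [2]. They are used in [5] and, for bilevel programs, in [9], in both cases together with continuity of the inner optimal value. The closest argument is that of Harwood [4, Sect. 2] for generalized semi-infinite programs. He takes a joint limit of the iterates and the discretization points and compares the latter with a strictly feasible point of the limit problem, in order to show why a certain lower bounding method fails to converge. That pattern is borrowed here. The contribution is to show that it succeeds for the algorithm of [7], including the interval boxes and the inexact bounds, and that it replaces all of the preparatory analysis.

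Sections 2–4 state the assumptions and the subproblems. Section 5 contains the algorithm and the proof. It also contains an example showing that the theorem is false without an accuracy requirement that the proof in [7] uses tacitly. Section 6 treats branching.

## 2 Definitions and assumptions

### 2.1 Definitions

Write $P(x,z)=\max_i p_i(x,z)$, and set $P\equiv-1$ if there are no constraints $p$. The optimal value of the inner program at $x$ is denoted $\bar h(x)$. Infeasible programs have the value $+\infty$. The points that satisfy the constraints of both programs form the set

$$
Q=\{(x,y)\in X\times Y:\ g(x,y)\le0,\ P(x,y)\le0,\ q(y)\le0\}.
$$

**Definition 1** (*$\varepsilon$-Optimality*) Given $\varepsilon_f,\varepsilon_h>0$, a point $(x,y)\in Q$ is $\varepsilon$-optimal if $h(x,y)\le\bar h(x)+\varepsilon_h$ and $f(x,y)\le f^*+\varepsilon_f$.

### 2.2 Assumptions

The following are Assumptions 1–3 of [7], the third in its level set form.

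**Assumption 1** (*Host Sets*) $X$ and $Y$ are compact boxes in Euclidean spaces.

**Assumption 2** (*Continuity*) The functions $f,g,h,p,q$ are continuous.

**Assumption 3** (*Slater Points*) For some $\tilde\varepsilon_f>0$ the closed set

$$
L=\{(x,y)\in Q: f(x,y)\le f^*+\tilde\varepsilon_f\}
$$

has the following property. For every $(x,y)\in L$ and every $\gamma>0$ there is $s\in Y$ with

$$
P(x,s)<0,\qquad q(s)\le0,\qquad h(x,s)<\bar h(x)+\gamma. \tag{2}
$$

Program (1) is allowed to be infeasible, in which case $L=Q$.

To solve a subproblem *to tolerance* $\varepsilon_{\rm NLP}$ means either to establish its infeasibility, or to return a lower bound on its infimum and a feasible point whose objective value exceeds that bound by at most $\varepsilon_{\rm NLP}$.

## 3 Lower bounding procedure

Each iteration $k$ produces a point $y^k\in Y$ and a box $V^k\subset X$ such that $y^k$ is feasible in the inner program for every $x\in V^k$. The lower bounding problem of iteration $k$ is

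$$
\begin{aligned}
\inf_{(x,y)\in Q}\ & f(x,y)\\
\text{s.t. }\ & x\in V^i\ \Rightarrow\ h(x,y)\le h(x,y^i),\qquad i=1,\dots,k-1.
\end{aligned}
\tag{3}
$$

It is solved to tolerance $\varepsilon_{\rm NLP}$, which gives a bound $LBD_k$ and a point $(x^k,w^k)$. Every feasible point of (1) is feasible in (3), so $LBD_k\le f^*$.

The next pair $(V^k,y^k)$ is built in three steps. First, the inner program at $x^k$, for which $w^k$ is feasible, is solved to tolerance $\varepsilon_{\rm NLP}$. The resulting lower bound $h_k$ satisfies

$$
\bar h(x^k)-\varepsilon_{\rm NLP}\le h_k\le\bar h(x^k). \tag{4}
$$

Second, $y^k$ is obtained from the auxiliary problem

$$
\min_{z\in Y}\{P(x^k,z):\ q(z)\le0,\ h(x^k,z)\le a_k+\varepsilon_{h2}\}, \tag{5}
$$

where $\varepsilon_{h2}>0$ is a parameter and $a_k$ is the value used for $\bar h(x^k)$. This is problem (10) of [7] with the epigraph variable eliminated.

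**Assumption 4** (*Accuracy of the Auxiliary Problem*) The point $y^k$ is chosen as a global minimizer of (5), and for some constant $\eta<\varepsilon_{h2}$ and all $k$,

$$
\bar h(x^k)-\eta\le a_k\le\bar h(x^k). \tag{6}
$$

*Remark 1* The analysis in [7, Lemma 3] treats the auxiliary problem as solved exactly, with $a_k=\bar h(x^k)$. This is the case $\eta=0$, which places no restriction on the tolerances. The description of the algorithm in [7] takes $a_k=h_k$. Then (6) holds whenever the inner program is solved to a fixed tolerance below $\varepsilon_{h2}$, as it is in the computations reported there. Assumption 4 covers both cases. The exact minimization is relaxed in Remark 3.

Third, the box $V^k$ is found by trial. Let $\lambda_j$ be the side lengths of $X$. For $d\in(0,1]$, let $B(x^k,d)$ be the box with sides $d\lambda_j$ centered at $x^k$, translated as little as necessary to lie in $X$. Then

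$$
B(x^k,d)\supset\{x\in X:\ |x_j-x^k_j|\le d\lambda_j/2\ \text{ for all } j\}. \tag{7}
$$

A box $B$ is tested with an interval bound $P^U(B,y)\ge\max_{x\in B}P(x,y)$. As in [7, Sect. 3 and Remark 13], this bound is required to be convergent:

$$
P^U(B,y)\to P(\hat x,\hat y)\quad\text{as}\quad \max_{x\in B}\|x-\hat x\|+\|y-\hat y\|\to0, \tag{8}
$$

for every $(\hat x,\hat y)\in X\times Y$. The natural interval extension [8] satisfies (8) by induction over the expression for $P$, because a continuous elementary operation maps intervals shrinking to points to an interval shrinking to a point.

*Subroutine 1* (Calculating $V^k$) A sequence of scales $1=d_0>d_1>\cdots$ tending to zero is fixed in advance; [7] uses $d_m=2^{-m}$ and $d_m=0.9^m$. Return the first box $V^k=B(x^k,d_m)$ that passes the test $P^U(B(x^k,d_m),y^k)\le0$.

## 4 Upper bounding procedure

Upper bounds are obtained by fixing $x=x^k$ and solving

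$$
\min_{y}\{f(x^k,y):\ (x^k,y)\in Q,\ \ h(x^k,y)\le h_k+\varepsilon_h,\ \ f(x^k,y)\ge LBD_k\} \tag{9}
$$

to tolerance $\varepsilon_{\rm NLP}$. By (4), every feasible point of (9) satisfies $h(x^k,y)\le\bar h(x^k)+\varepsilon_h$.

## 5 Basic algorithm

**Algorithm 1** (Mitsos, Lemonidis and Barton [7]) Set $UBD=+\infty$. For $k=1,2,\dots$:

1. (**Lower Bounding**) Solve (3). Stop if it is infeasible or if $LBD_k\ge UBD-\varepsilon_f$.
2. (**Inner Problem**) Compute $h_k$.
3. (**New Constraint**) Obtain $y^k$ from (5) and $V^k$ from Subroutine 1.
4. (**Upper Bounding**) Solve (9). If a point $y$ with $f(x^k,y)<UBD$ is returned, make $(x^k,y)$ the incumbent and set $UBD=f(x^k,y)$.
5. (**Termination**) Stop if $LBD_k\ge UBD-\varepsilon_f$.

### 5.1 Convergence proof

**Theorem 1** (Finite Termination) *Let Assumptions 1–4 and (8) hold, and let*

$$
0<\varepsilon_{\rm NLP}\le\min\{\varepsilon_f/2,\ \varepsilon_h,\ \tilde\varepsilon_f\},\qquad 0<\varepsilon_{h2}<\varepsilon_h-\varepsilon_{\rm NLP}. \tag{10}
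$$

*Then Algorithm 1 terminates finitely. On termination, either $UBD=+\infty$ and (1) is infeasible, or the incumbent is $\varepsilon$-optimal.*

The idea is as follows. As long as the algorithm continues, $w^k$ is worse than $y^k$ for the inner program by a fixed margin. Along a convergent subsequence, later iterates fall into earlier boxes, and so in the limit $w^k$ is no worse than $y^k$.

*Proof* Set $\gamma=\varepsilon_{h2}-\eta>0$. Every iterate $(x^k,w^k)$ lies in $L$, because

$$
f(x^k,w^k)\le LBD_k+\varepsilon_{\rm NLP}\le f^*+\tilde\varepsilon_f .
$$

By (2) and (6), problem (5) therefore has a feasible point with $P<0$. Hence $y^k$ exists, $P(x^k,y^k)<0$, and Subroutine 1 stops by (8). Thus each iteration is finite.

Suppose that the algorithm never stops. Then $w^k$ is infeasible in (9), since otherwise Step 4 would give $UBD\le f(x^k,w^k)+\varepsilon_{\rm NLP}\le LBD_k+\varepsilon_f$. The only constraint of (9) that $w^k$ can violate is the one on $h$, so

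$$
h(x^k,w^k)>h_k+\varepsilon_h\ge\bar h(x^k)+\varepsilon_h-\varepsilon_{\rm NLP}. \tag{11}
$$

Let $z^k$ be a minimizer of the inner program at $x^k$. From now on restrict all indices to a subsequence along which

$$
(x^k,w^k,y^k,z^k)\to(\hat x,\hat w,\hat y,\hat z),
$$

and put $c=h(\hat x,\hat z)=\lim\bar h(x^k)$. The point $\hat z$ is feasible in the inner program at $\hat x$, so $\bar h(\hat x)\le c$. Since $(\hat x,\hat w)\in L$, Assumption 3 provides $s\in Y$ with $P(\hat x,s)<0$, $q(s)\le0$ and $h(\hat x,s)<c+\gamma$. For large $k$ it follows that

$$
h(x^k,s)<\bar h(x^k)+\gamma\le a_k+\varepsilon_{h2}.
$$

Thus $s$ is feasible in (5), and $P(x^k,y^k)\le P(x^k,s)$. In the limit, $P(\hat x,\hat y)\le P(\hat x,s)<0$.

By (8), the test in Subroutine 1 is therefore passed whenever the box and $y^k$ lie in certain fixed neighborhoods of $\hat x$ and $\hat y$. Hence there is one scale $d_m$ such that $B(x^k,d_m)$ passes for all large $k$, and $V^k$ has at least this scale. By (7) and the convergence of $x^k$, this gives $x^l\in V^k$ for all large $k$ and $l>k$. The constraints of (3) at iteration $l$ then yield

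$$
h(x^l,w^l)\le h(x^l,y^k). \tag{12}
$$

Passing to the limit in (11), in (12), and in $h(x^k,y^k)\le\bar h(x^k)+\varepsilon_{h2}$ gives

$$
c+\varepsilon_h-\varepsilon_{\rm NLP}\ \le\ h(\hat x,\hat w)\ \le\ h(\hat x,\hat y)\ \le\ c+\varepsilon_{h2},
$$

which contradicts (10).

On termination, either (3) is infeasible, so that $f^*=+\infty$, or $UBD\le LBD_k+\varepsilon_f\le f^*+\varepsilon_f$ with $LBD_k$ finite. Since any incumbent was obtained from (9), the last assertion follows. □

*Remark 2* The uniform size of the boxes is deduced in [7, Lemma 3] from continuity of the optimal value of (5) as a function of $x$. That continuity can fail. Take $X=[0,2\varepsilon_{h2}]$, $Y=[-1,1]$, $h=x(1+z)/2$, $p=-2-z$ and $q=1-z^2$. Then $\bar h\equiv0$, and for $\eta=0$ the optimal value of (5) is $-3$ if $x\le\varepsilon_{h2}$ and $-1$ otherwise. The proof above is unaffected, because it compares $y^k$ with one fixed point $s$.

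*Remark 3* Problem (5) need not be solved exactly. It suffices that $y^k$ is feasible and that $P(x^k,y^k)$ is at most $\alpha$ times the negative optimal value, for a fixed $\alpha\in(0,1]$. The proof then gives $P(\hat x,\hat y)\le\alpha P(\hat x,s)<0$ and is otherwise unchanged. This relative criterion is taken from Harwood et al. [5, Lemma 2], who use it for semi-infinite programs.

### 5.2 Illustrative example

The following example, in the spirit of those in [4,5], shows that Assumption 4 cannot be omitted from Theorem 1.

*Example 5.1* Let $X=[0,1]$, $Y=[-1,1]$, $f=y-x$, $g=x-y-1$, $h=-z$ and $p=z-x$. Then $\bar h(x)=-x$, $f^*=0$, and Assumptions 1–3 hold for any $\tilde\varepsilon_f$. The tolerances $\varepsilon_{\rm NLP}=\varepsilon_{h2}=0.1$ and $\varepsilon_f=\varepsilon_h=\tilde\varepsilon_f=0.3$ satisfy (10).

Put $\sigma_k=0.1\cdot2^{-k}$. Suppose that the solver returns $h_k=-x^k-0.1+\sigma_k$, as (4) permits, and that $a_k=h_k$. The exact solution of (5) is $y^k=x^k-\sigma_k$, which is feasible in the inner program only for $x\ge x^k-\sigma_k$. If $x^k\ge1/2$, then (7) shows that $V^k$ has length at most $2\sigma_k$.

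These lengths sum to at most $0.2$, so the boxes never cover $[1/2,1]$. At every iteration (3) thus has an exact solution $(x^k,x^k-1)$ with $x^k\ge1/2$ and value $-1$. On the other hand, every feasible point of (9) has value at least $-0.3$. With these iterates the algorithm runs forever.

The same run can occur if $a_k=\bar h(x^k)$ but (5) is solved only to the absolute tolerance $\varepsilon_{\rm NLP}$. The optimal value of (5) is then $-0.1$, so $y^k=x^k-\sigma_k$ is an acceptable answer.

## 6 Extension to branching

The argument also proves the second termination theorem of [7], which concerns the following variant.

**Algorithm 2** (Branching [7]) A list of boxes $X'\times Y'$, called nodes, is kept, each with a lower bound. Initially it contains $X\times Y$ with the bound $-\infty$. Each iteration selects a node and performs Steps 1–4 with (3) and (9) restricted to that node. The inner program and (5) retain the whole of $Y$, and Subroutine 1 may be run with either $X$ or $X'$. In place of the stopping tests, a node is discarded as soon as

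- (a) its lower bounding problem is infeasible,
- (b) its bound is at least $UBD-\varepsilon_f$, or
- (c) problem (5) has no feasible point with $P<0$.

Otherwise the selected node is replaced by finitely many subboxes that cover it. These are its children, and they inherit the bound $LBD_k$. Test (b) is applied to the whole list before each selection, and the algorithm stops when the list is empty. Problem (3) may be tightened by any constraints that hold at all feasible points of (1), such as the KKT conditions under the assumptions of [7, Sect. 6].

A *chain* is a sequence of nodes, each a child of its predecessor. Branching is *exhaustive in $X$* if the diameter of $X'$ tends to zero along every infinite chain.

**Theorem 2** (Finite Termination with Branching) *Under the hypotheses of Theorem 1, Algorithm 2 terminates finitely if branching is exhaustive in $X$ and nodes are selected breadth-first or by best bound.*

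*Proof* Each iteration is finite by (c) and (8). If the algorithm never stops, its finitely branching tree of nodes contains an infinite chain, by König's lemma.

*Along any infinite chain, $LBD_k>f^*$ infinitely often.* Indeed, (11) holds at each node of the chain, since otherwise its children would be discarded by (b). If $LBD_k\le f^*$ from some point on, then $(x^k,w^k)\in L$, and the argument following (11) gives a contradiction. If Subroutine 1 is run with $X'$, the inclusion $x^l\in V^k$ in that argument holds because, by exhaustiveness and (8), the first trial box $X'$ is eventually accepted.

In particular $f^*$ is finite. Let $(x^\circ,y^\circ)\in L$ be the limit of a convergent minimizing sequence for (1). Any point $s$ satisfying (2) at $x^\circ$ is feasible in the inner program at all nearby $x$. Passing to the limit along the sequence gives $h(x^\circ,y^\circ)\le h(x^\circ,s)<\bar h(x^\circ)+\gamma$. As $\gamma>0$ is arbitrary, $(x^\circ,y^\circ)$ solves (1).

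Starting at the root, repeatedly pass to a child containing $(x^\circ,y^\circ)$. All these nodes have bounds at most $f^*$, so the resulting chain is finite and ends at a node $M$ that never receives children. Test (a) does not apply to $M$. Neither does (c), by the first paragraph of the proof of Theorem 1.

Thus either $M$ is discarded by (b), after which $UBD-\varepsilon_f\le f^*$, or $M$ stays in the list forever. The latter is impossible under breadth-first selection, and under best-bound selection it blocks every node with a larger bound. In either case, from some iteration on no node with an inherited bound above $f^*$ is selected. This contradicts the property of infinite chains established above. □

## 7 Conclusions

Finite termination of the algorithm of [7], with or without branching, follows from compactness and one Slater point at an accumulation point of the iterates. The argument relies on convergent interval bounds and on an accurate auxiliary problem, and Example 5.1 shows that the tolerances (10) alone do not ensure the latter. In an implementation it suffices to solve the inner program to a fixed tolerance below $\varepsilon_{h2}$ and the auxiliary problem to a fixed relative tolerance. Like the original proof, the present one gives no explicit bound on the number of iterations.
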